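# Necessary and Sufficient Conditions for the $L^1$-Convergence of the Convolution Particle Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The convolution particle filter estimates the state and the static parameter of a state-space model using only simulations of the model. We determine when it converges over a fixed time horizon, for deterministic bandwidths that tend to zero with $Nh_Y^q\to\infty$. Here $N$ is the number of particles, $h_Y$ the observation bandwidth and $q$ the observation dimension. For an arbitrary Borel model and a regular observation kernel, such as the Gaussian one, the $L^1$-error averaged over the observations vanishes at every step if and only if the posterior laws have densities and the effective number of particles per smoothing cell tends to infinity. For the parameter alone, the same criterion holds with a cell that ignores the state, provided that the joint posterior laws or the state transitions have densities. In the second case the observations may be noise-free. When posterior densities exist and the emission densities are uniformly bounded, we obtain almost sure convergence under the minimal condition on a common bandwidth. A counterexample shows that this last result fails without the uniform bound.

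## Index Terms

Approximate Bayesian computation, Hidden Markov models, Kernel estimation, Monte Carlo methods, Nonlinear filters, Parameter estimation, Universal consistency.

## I. INTRODUCTION

Let $X_k\in\mathbb R^d$ be a hidden Markov process, observed through $Y_k\in\mathbb R^q$, in a model with an unknown parameter $\theta\in\mathbb R^p$. We want the law of $(X_k,\theta)$ given $Y_{1:k}=(Y_1,\dots,Y_k)$, and we can only simulate the model. The convolution particle filter (CPF) simulates $N$ states and observations, weights them with a kernel centered at the actual observation, and smooths the weighted sample.

The reference result is Theorem 1 of Campillo and Rossi [3], which rests on Rossi and Vila [17]. For fixed $k$, it gives the almost sure $L^1$-convergence of the CPF. It assumes that the posterior probability density function (pdf) exists, that the predictive pdf of the observation is continuous and positive, that the emission pdf is bounded, and that the common bandwidth $h$ satisfies
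$$Nh^{q+d+p}/\log N\to\infty,\qquad h^{2q}=O(N^{-\alpha})\ \text{ with }\alpha\in(0,1).\tag{1}$$
Vila [19] later proved pointwise convergence. Other related work falls into two groups:

- (i) Filters that weight simulated observations are analyzed in [8], [15], [2] under regularity assumptions. For expectations of test functions, rates that do not involve the state dimension appear in [8], [2]. A single conditioning step, where no error is propagated, is treated under weak assumptions in [14], [1].
- (ii) When the likelihood can be evaluated, there are results on density estimates [5], [16], on static parameters [6], [4], and on uniformity in time [16], [7].

For the ordinary kernel density estimator, Devroye [9] found necessary and sufficient conditions for $L^1$-convergence, valid for every density. We know of no such result for the CPF, and we provide one. Throughout, the horizon is fixed, the data come from the model, and the bandwidths $h_Y,h_X,h_\theta$ are deterministic functions of $N$ with
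$$h_Y,\ h_X,\ h_\theta\to0,\qquad Nh_Y^q\to\infty.\tag{2}$$
Condition (2) is weaker than (1). The results are the following.

- For a regular observation kernel and an arbitrary model, Theorem 1 characterizes convergence in mean. When the posterior laws and the observations have pdf's, the condition is $Nh_Y^qh_X^dh_\theta^p\to\infty$ for the joint pdf, and $Nh_Y^qh_\theta^p\to\infty$ for the parameter.
- For the same kernels, Theorem 2 characterizes convergence in mean for the parameter when the transitions have pdf's. No likelihood needs to exist. The CPF is proposed for such models in [3], but the theorem of [3] excludes them.
- With posterior pdf's and uniformly bounded emission pdf's, Theorem 3 gives the almost sure conclusion of [3] with (1) replaced by $h\to0$ and $Nh^{q+d+p}\to\infty$. Continuity and positivity are not needed.
- Theorem 4 shows that, without the uniform bound, no bandwidths satisfying (2) ensure almost sure convergence.

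We borrow the covering argument of kernel regression [11], [18], [10], its pointwise counterpart [13], and Yurinskii's martingale decomposition [20]. The additional difficulty in filtering is that the weights can amplify the error of the previous step by a factor $h_Y^{-q}$. Moreover, under the condition for the parameter, that error need not be small in $L^1$.

Sections II and III describe the model and the filter. Section IV deals with convergence in mean and Section V with almost sure convergence. The counterexample is in Section VI.

## II. PROBLEM STATEMENT

Let $Z_k=(X_k,\theta)$ and $z=(x,\vartheta)$. The initial law is $\pi_0=p_0\otimes\rho$, where $\rho$ is the prior. The process $Z_k$ is Markovian with transition kernel
$$M_k(dz'|z)\stackrel{\rm def}{=}m_k(dx'|x,\vartheta)\,\delta_\vartheta(d\vartheta').$$
Given this process, the observations are independent and $Y_k\sim\Psi_k(\cdot|Z_k)$. Unless stated otherwise, $m_k$ and $\Psi_k$ are arbitrary Borel Markov kernels.

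The optimal filter $\pi_k$ is the law of $Z_k$ given $Y_{1:k}$. Given $Y_{1:k-1}$, the law of $Z_k$ is $\eta_k=\pi_{k-1}M_k$ and the law of $Y_k$ is $\mu_k=\eta_k\Psi_k$. The Bayes formula takes the form of a disintegration:
$$\eta_k(dz)\,\Psi_k(dy|z)=\mu_k(dy)\,\pi_{k,y}(dz),\qquad \pi_k=\pi_{k,Y_k}.\tag{3}$$

A pdf is always relative to Lebesgue measure and is identified with the measure it defines. Families of pdf's are chosen jointly Borel. For a finite signed measure $\nu$, we write $\nu(\varphi)=\int\varphi\,d\nu$, we write $\nu^\theta$ for the marginal in $\vartheta$, and $\|\nu\|$ for the total variation norm. For a function, $\|\cdot\|$ is the $L^1$-norm, so two pdf's are at distance at most 2. The closed ball of center $y$ and radius $t$ is $B(y,t)$.

The symbol $\mathbb E$ averages over the observations and the simulations, and $\mathbb E^Y$, $\mathbb P^Y$ are conditional on the observations. Limits are as $N\to\infty$ unless indicated.

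## III. THE CONVOLUTION FILTER

### A. Kernel estimation

A *kernel* is a bounded Borel pdf. Suppose that a kernel $K$ on $\mathbb R^q$ satisfies $K\ge\kappa>0$ on some ball $B(0,\delta)$. Fix a grid of congruent cubes $C$ of diameter at most $\delta$ that partitions $\mathbb R^q$. For Borel $F\ge0$, let
$$[F]\stackrel{\rm def}{=}\kappa^{-1}\sum_C\sup_CF .$$
As in [10], such a kernel is *regular* if $[K]<\infty$. In that case $[K1_{|\cdot|>R}]\to0$ as $R\to\infty$. Every kernel that is a nonincreasing function of $|y|$ is regular.

The next lemma is classical [11], [18], [10]. We include its proof.

*Lemma 1:* Let $K$ be regular, $\mu$ a probability measure, and $a(y)=\int K(\frac{y-u}h)\mu(du)$. For all $u$, $h>0$ and $F\ge0$,
$$\int\frac{F(\frac{y-u}h)}{a(y)}\,\mu(dy)\le[F].\tag{4}$$
For every bounded Borel map $\Phi:\mathbb R^q\to L^1(\mathbb R^r)$,
$$\lim_{h\to0}\iint\frac{K(\frac{y-u}h)}{a(y)}\,\|\Phi(u)-\Phi(y)\|\,\mu(du)\,\mu(dy)=0.\tag{5}$$

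*Proof:* If $y\in u+hC$, then $a(y)\ge\kappa\,\mu(u+hC)$. Summing over the cubes gives (4).

The integral in (5) is subadditive in $\Phi$, and by (4) it is at most $(1+[K])\int\|\Phi\|\,d\mu$. By density in $L^1(\mu;L^1)$, we may therefore take $\Phi$ bounded and uniformly continuous. The integral is then at most
$$\sup_{|u-y|\le Rh}\|\Phi(u)-\Phi(y)\|+2\sup\|\Phi\|\,[K1_{|\cdot|>R}].$$
Let $h\to0$, then $R\to\infty$. ∎

We also use the *differentiation theorem* [12, Sections 1.6–1.7]. Let $\mu,\lambda$ be locally finite Borel measures on $\mathbb R^q$, and $\Phi$ a bounded Borel function. For $\mu$-almost every $y$, as $t\to0$, the ratio $\lambda(B(y,t))/\mu(B(y,t))$ has a finite limit, and the $\mu$-average of $|\Phi-\Phi(y)|$ over $B(y,t)$ tends to zero. The last assertion extends to $L^1$-valued $\Phi$, by applying it to $\|\Phi-f\|$ for $f$ in a countable dense subset of $L^1$.

### B. The algorithm

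Choose kernels $K^Y,K^X,K^\theta$. From now on $K=K^Y$, $h=h_Y$, and
$$J(z)\stackrel{\rm def}{=}h_X^{-d}h_\theta^{-p}\,K^X(x/h_X)\,K^\theta(\vartheta/h_\theta).$$
Recall that $\|J*f-f\|\to0$ for every $f\in L^1$.

The filter is that of [3, Table II]. It starts from $\pi_0^N=\pi_0$ and uses random numbers independent of the system. Step $k$ is as follows.

1. *Prediction.* Draw independent pairs $(z^i,y^i)$, $i=1,\dots,N$, with $z^i\sim\eta_k^N\stackrel{\rm def}{=}\pi_{k-1}^NM_k$ and $y^i\sim\Psi_k(\cdot|z^i)$.
2. *Updating.* Set
$$\pi_k^N(z)\stackrel{\rm def}{=}\frac{\sum_iK(\frac{Y_k-y^i}h)\,J(z-z^i)}{\sum_iK(\frac{Y_k-y^i}h)}.\tag{6}$$

If the denominator vanishes, we use equal weights.

### C. Comments

The behavior of the filter depends on the *effective number of particles*
$$n_k\stackrel{\rm def}{=}N\,a_k(Y_k),\qquad a_k(y)\stackrel{\rm def}{=}\int K\Big(\frac{y-u}h\Big)\mu_k(du).\tag{7}$$
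This would be the mean of the denominator in (6) if the prediction were exact.

If $K$ is regular, then $a_k(y)\ge\kappa\,\mu_k(B(y,\delta h))$. The differentiation theorem, with $\lambda$ the Lebesgue measure, gives
$$\liminf\ n_k/(Nh^q)>0\quad\text{a.s.}\tag{8}$$
Hence $n_k\to\infty$ a.s. by (2). If $\mu_k$ has a pdf $f_k$, then $a_k/h^q\to f_k$ in $L^1$, so that
$$n_k/(Nh^q)\to f_k(Y_k)>0\quad\text{in probability.}\tag{9}$$
For singular observation laws $n_k$ can be much larger. For instance, it is of order $N$ when $\mu_k$ is discrete and $K$ is regular.

## IV. CONVERGENCE IN MEAN

### A. Results

*Theorem 1:* Suppose that $K$ is regular and that (2) holds. Fix $k$.

(i) We have $\mathbb E\|\pi_j^N-\pi_j\|\to0$ for all $1\le j\le k$ if and only if, for all these $j$:

- $\pi_j$ has a pdf a.s.,
- $n_jh_X^dh_\theta^p\to\infty$ in probability.

Suppose now that $\pi_1,\dots,\pi_k$ have pdf's a.s.

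(ii) We have $\mathbb E\|(\pi_j^N-\pi_j)^\theta\|\to0$ for all $1\le j\le k$ if and only if $n_jh_\theta^p\to\infty$ in probability for all these $j$.

(iii) With no further condition, $\mathbb E|\pi_k^N(\varphi)-\pi_k(\varphi)|\to0$ for every bounded Borel $\varphi$.

(iv) If $n_kh_X^dh_\theta^p\to0$ in probability, then $\mathbb E\|\pi_k^N-\pi_k\|\to2$. If $n_kh_\theta^p\to0$ in probability, then $\mathbb E\|(\pi_k^N-\pi_k)^\theta\|\to2$.

When a coordinate of the state is observed without noise, $\pi_j$ is singular. The parameter may still have a posterior pdf.

*Theorem 2:* Suppose that $K$ is regular, that (2) holds, and that $m_j(\cdot|x,\vartheta)$ has a pdf for all $j\le k$ and all $(x,\vartheta)$. The emission kernels are arbitrary. Then $\mathbb E\|(\pi_j^N-\pi_j)^\theta\|\to0$ for all $1\le j\le k$ if and only if, for all these $j$:

- $\pi_j^\theta$ has a pdf a.s.,
- $n_jh_\theta^p\to\infty$ in probability.

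In that case $\mathbb E\|\eta_k^N-\eta_k\|\to0$, and $\mathbb E|\pi_k^N(\varphi)-\pi_k(\varphi)|\to0$ for every bounded uniformly continuous $\varphi$.

As in [3], let $\theta_k^N$ be the average of $N$ independent draws from $(\pi_k^N)^\theta$.

*Corollary 1:* Suppose that $K$ is regular, that (2) holds, and that $\rho$ and $K^\theta$ have finite first moments. Suppose also that $\pi_1,\dots,\pi_k$ have pdf's a.s., or that the hypotheses and the two conditions of Theorem 2 hold. Then $\theta_k^N\to\mathbb E[\theta|Y_{1:k}]$ in probability.

As an application, take the exponents recommended in [3, Section III-C], applied to the augmented state with deterministic constants:
$$h_Y=C_yN^{-1/(4+q)},\qquad h_X=h_\theta=C_xN^{-1/(4+d+p)}.$$
Then $Nh_Y^qh_X^dh_\theta^p$ is proportional to $N$ raised to the power $\frac{16-q(d+p)}{(4+q)(4+d+p)}$. Suppose that $K$ is regular and that the posterior and predictive pdf's exist. By (9) and Theorem 1, the joint estimate is $L^1$-consistent exactly when $q(d+p)<16$. Its error tends to 2 when $q(d+p)>16$. Corollary 1, in contrast, has no restriction on the dimensions.

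### B. One step of the filter

Fix $j\le k$ and drop this index. Let $\mathcal P$ be the $\sigma$-field generated by $Y_{1:j-1}$ and the simulations made before step $j$. Let $\mathcal G$ be generated by $\mathcal P$ and $Y_{1:k}$. Given $\mathcal P$, the observation $Y=Y_j$ has law $\mu$. Given $\mathcal G$, the pairs $(z^i,y^i)$ are i.i.d. with law $\eta^N(dz)\Psi(dy|z)$.

Define
$$w(y,z)\stackrel{\rm def}{=}\frac1{a(y)}\int K\Big(\frac{y-u}h\Big)\Psi(du|z),\qquad w\stackrel{\rm def}{=}w(Y,\cdot),$$
$$\kappa_i\stackrel{\rm def}{=}\frac1nK\Big(\frac{Y-y^i}h\Big),\qquad S\stackrel{\rm def}{=}\sum_i\kappa_iJ(\cdot-z^i),\qquad T\stackrel{\rm def}{=}\sum_i\kappa_i,$$
and $\bar S\stackrel{\rm def}{=}\mathbb E[S|\mathcal G]$. From (3) and (6),
$$\bar S=J*(w\eta^N),\qquad w\eta=\int\frac{K(\frac{Y-u}h)}{a(Y)}\,\pi_{j,u}\,\mu(du),\qquad\|\pi^N-S\|=|T-1|.\tag{10}$$
If $K$ is regular, (4) gives, for every $z$ and every $\mathcal P$-measurable positive measure $\nu$,
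$$\int w(y,z)\,\mu(dy)\le[K],\qquad\mathbb E\,\nu(w)\le[K]\;\mathbb E\,\nu(1).\tag{11}$$

We treat three problems together, by means of a projection $v$ onto $\mathbb R^r$ and a cell volume $\omega$, listed in Table I. The space $\mathbb R^0$ is a point of Lebesgue measure one.

| Target | $v(z)$ | $r$ | $\omega$ |
|---|---|---|---|
| joint pdf | $z$ | $d+p$ | $h_X^dh_\theta^p$ |
| pdf of the parameter | $\vartheta$ | $p$ | $h_\theta^p$ |
| expectations | $0$ | $0$ | $1$ |

TABLE I. THE THREE PROJECTIONS.

Let $\nu^v$ be the image of $\nu$ under $v$. For a random signed measure $\nu$, put
$$\|\nu\|_\varphi\stackrel{\rm def}{=}\|(\varphi\nu)^v\|,\qquad\Delta(\nu)\stackrel{\rm def}{=}\sup_{|\varphi|\le1}\mathbb E\|\nu\|_\varphi .$$
The supremum is over Borel functions of $z$ and of $Y_{1:k}$. For $r=0$ this is a usual type of particle filter error [16]. For $v(z)=\vartheta$ it is strong in the parameter and weak in the state.

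For $|\varphi|\le1$ we have $|\nu(\varphi)|\le\|\nu\|_\varphi\le\|\nu\|$. Since $\|\nu\|_\varphi=\sup_{|g|\le1}\nu((g\circ v)\varphi)$, we also have
$$\|J*\nu\|_\varphi\le\int\|\nu\|_{\varphi(\cdot+\zeta)}J(\zeta)\,d\zeta,\qquad\|\psi\nu\|_\varphi=\|\nu\|_{\psi\varphi},\qquad\|\nu M\|_\varphi\le\|\nu\|_{\varphi'} .$$
Here $\varphi'=1$ for the first projection. For the other two, $\varphi'=M\varphi$, because $M$ leaves $v(z)$ unchanged. Therefore, if $\psi$ is a function of $(z,Y_{1:k})$ bounded by $A$,
$$\Delta(J*\nu)\le\Delta(\nu),\qquad\Delta(\psi\nu)\le A\,\Delta(\nu),\qquad\Delta(\nu M)\le\Delta(\nu).\tag{12}$$

*Lemma 2:* Suppose that $n>0$, and let $b=\|(\bar S-\pi)^v\|$. There is a constant $c$, depending only on the kernels and the dimensions, such that for $|\varphi|\le1$ and $R\ge1$,
$$\mathbb E\big[\|S-\bar S\|_\varphi\,\big|\,\mathcal G\big]\le\min\Big\{2(1+b),\ c\sqrt{\frac{R^r(1+b)}{n\omega}}+2\pi(|v|>R)+2b\Big\},\tag{13}$$
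$$\|\pi^N-\pi\|_\varphi\le\|S-\pi\|_\varphi+|T-1|,\qquad|T-1|\le\|(S-\pi)^v\|.\tag{14}$$
In particular, if $\mathbb Eb\to0$ and $n\omega\to\infty$ in probability, then $\Delta(S-\bar S)\to0$.

*Proof:* Given $\mathcal G$, the density of $(\varphi S)^v$ at $\xi\in\mathbb R^r$ is a sum of $N$ i.i.d. terms. The $i$th term has modulus at most $\kappa_iJ^v(\xi-v(z^i))\le c'/(n\omega)$. The means of these moduli add up to at most $\bar S^v(\xi)$. The mean absolute deviation of the sum is thus at most
$$\min\Big\{2\bar S^v(\xi),\ \sqrt{c'\bar S^v(\xi)/(n\omega)}\Big\}.$$
Moreover, $\bar S(1)\le1+b$ and $\bar S(|v|>R)\le\pi(|v|>R)+b$. Integrating the first bound over $\mathbb R^r$ gives the first term of (13). For the second term, integrate the second bound over $|\xi|\le R$ using the Cauchy–Schwarz inequality, and the first bound over $|\xi|>R$.

The inequalities (14) follow from (10) and $T-1=(S-\pi)(1)$.

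For the last assertion, use the first term of (13) on $\{n\omega<\Lambda\}$ and the second term elsewhere. Let $N$, $\Lambda$ and $R$ tend to infinity in this order. ∎

The converse comes from the cells that receive no particle.

*Lemma 3:* Suppose that $K$ is regular, that $r\ge1$, that $\pi^v$ has a pdf a.s., and that $\mathbb E|T-1|\to0$. If $\mathbb E\|(\pi^N-\pi)^v\|\to0$, then $n\omega\to\infty$ in probability. If $n\omega\to0$ in probability, then $\mathbb E\|(\pi^N-\pi)^v\|\to2$.

*Proof:* Write $J^v(\xi)=\omega^{-1}L(H^{-1}\xi)$, where $L$ is a fixed kernel and $H$ is the diagonal matrix of bandwidths. For $R>0$, consider the window
$$W_\xi\stackrel{\rm def}{=}\{(z,y):\ |y-Y|\le Rh,\ |H^{-1}(\xi-v(z))|\le R\}.$$
Given $\mathcal G$, let $g(\xi)$ be the mean number of particles in $W_\xi$. Let $t(\xi)$ be the mean contribution to $S^v(\xi)$ of the particles outside $W_\xi$. Put $\mu^N=\eta^N\Psi$, and let $c_R$ be the volume of the ball of radius $R$ in $\mathbb R^r$. By Fubini's theorem,
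$$\int g=c_R\,n\omega\,\frac{\mu^N(B(Y,Rh))}{a(Y)},$$
$$\int t\le\int_{|u-Y|>Rh}\frac{K(\frac{Y-u}h)}{a(Y)}\,\mu^N(du)+\eta^N(w)\int_{|\cdot|>R}L .$$
Since $\mu^N$ is $\mathcal P$-measurable, (4) yields
$$\mathbb E\Big[\frac1{n\omega}\int g\Big]\le C_R\stackrel{\rm def}{=}c_R[1_{B(0,R)}],\qquad\mathbb E\int t\le\tau_R\stackrel{\rm def}{=}[K1_{|\cdot|>R}]+[K]\int_{|\cdot|>R}L .$$
Note that $\tau_R\to0$ as $R\to\infty$.

Let $A>0$ and $N\ge2A$, and suppose that $g(\xi)\le A$. The window is empty with conditional probability $(1-g(\xi)/N)^N\ge e^{-2A}$. Given that it is empty, $S^v(\xi)$ has mean $t(\xi)/(1-g(\xi)/N)\le2t(\xi)$. By Jensen's inequality,
$$\mathbb E\big[(\pi^v(\xi)-S^v(\xi))^+\,\big|\,\mathcal G\big]\ge e^{-2A}\big(\pi^v(\xi)-2t(\xi)\big)^+ .$$
For $\Gamma>0$, Markov's inequality gives $\pi^v(g>A)\le\int(\pi^v-\Gamma)^++\frac\Gamma A\int g$. Also, by (10),
$$\|(\pi^N-\pi)^v\|\ge2\int(\pi^v-S^v)^+-2|T-1|.$$
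Integrate over $\{g\le A\}$ and take the expectation on the $\mathcal G$-measurable event $\{n\omega\le\Lambda\}$. We obtain
$$\mathbb E\|(\pi^N-\pi)^v\|\ge2e^{-2A}\Big\{\mathbb P(n\omega\le\Lambda)-\mathbb E\int(\pi^v-\Gamma)^+-2\tau_R-\frac{\Gamma\Lambda C_R}A\Big\}-o(1).\tag{15}$$

Suppose that, for some $\Lambda$, $\mathbb P(n\omega\le\Lambda)\ge\alpha>0$ along a subsequence. Choose $\Gamma$ and $R$, then $A$, so large that the braces exceed $\alpha/2$. The error then does not tend to zero, which proves the first assertion.

If $n\omega\to0$ in probability, the probability in (15) tends to 1 for every $\Lambda>0$. Let $\Lambda\to0$, then $\Gamma,R\to\infty$, then $A\to0$. ∎

### C. Proofs

*Proof of Theorem 1:* Suppose that $\pi_1,\dots,\pi_k$ have pdf's. Take a projection for which $n_j\omega\to\infty$ in probability for all $j\le k$. We show by induction that $\delta_j\stackrel{\rm def}{=}\Delta(\pi_j^N-\pi_j)\to0$. We have $\delta_0=0$. Suppose that $\delta_{j-1}\to0$, and write
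$$\bar S-\pi=J*\big(w(\eta^N-\eta)\big)+J*(w\eta-\pi)+(J*\pi-\pi).$$
Since $\pi$ has a pdf, $\mathbb E\|J*\pi-\pi\|\to0$. Apply (5) with $\Phi(u)=\pi_{j,u}$, conditionally on $Y_{1:j-1}$. With (10) and dominated convergence, this gives $\mathbb E\|w\eta-\pi\|\to0$.

In the first term, $w$ need not be bounded uniformly in $N$. Split it as $w=\min(w,A)+(w-A)^+$, and let
$$\chi(z)\stackrel{\rm def}{=}\int(w(y,z)-A)^+\,\mu(dy).$$
By (11), $\chi$ is a test function bounded by $[K]$. Conditioning on $\mathcal P$ and using (12),
$$\mathbb E\,(\eta^N-\eta)\big((w-A)^+\big)=\mathbb E\,(\eta^N-\eta)(\chi)\le[K]\,\delta_{j-1}.$$
Consequently,
$$\begin{aligned}\Delta\big(w(\eta^N-\eta)\big)&\le A\,\delta_{j-1}+\mathbb E\,(\eta^N+\eta)\big((w-A)^+\big)\\&\le(A+[K])\,\delta_{j-1}+2\,\mathbb E\,\eta\big((w-A)^+\big).\end{aligned}$$
The measure $\eta=\int\pi_{j,u}\,\mu(du)$ has a pdf, and
$$\eta\big((w-A)^+\big)=\int(w\eta-A\eta)^+\le\|w\eta-\pi\|+\int(\pi-A\eta)^+ .$$
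The last integral does not depend on $N$. As $A\to\infty$, its expectation tends to $\mathbb E\,\pi(\{\eta=0\})=\mathbb E\,\eta(\{\eta=0\})=0$.

Letting $N\to\infty$ and then $A\to\infty$, we get $\Delta(\bar S-\pi)\to0$. In particular $\mathbb Eb\to0$. Lemma 2 now gives $\Delta(S-\pi)\to0$, $\mathbb E|T-1|\to0$ and $\delta_j\to0$. This completes the induction.

The first two projections give the sufficiency in (i) and (ii). By (8), the third projection always qualifies. It gives (iii), and also $\mathbb E|T_j-1|\to0$ for all $j\le k$. Lemma 3 then gives (iv) and the necessity of the bandwidth conditions.

Finally, $\pi_j^N$ has a pdf, so $\|\pi_j^N-\pi_j\|$ is at least the mass of the singular part of $\pi_j$. The first condition in (i) is therefore necessary. ∎

*Proof of Theorem 2:* The existence of the pdf's $\pi_j^\theta$ is necessary for the same reason, so we assume it. Take $v(z)=\vartheta$. The induction hypothesis is now
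$$\mathbb E\|\eta_j^N-\eta_j\|\to0,\tag{16}$$
which is trivial for $j=1$.

*Updating.* Assume (16), and let $\varphi$ be uniformly continuous with $|\varphi|\le1$. Then
$$\begin{aligned}\|\bar S-\pi\|_\varphi\le{}&\|w(\eta^N-\eta)\|+\|\varphi\cdot(J*(w\eta))-J*(\varphi w\eta)\|\\&+\|(\varphi w\eta)^\theta-(\varphi\pi)^\theta\|+\|J^\theta*(\varphi\pi)^\theta-(\varphi\pi)^\theta\|.\end{aligned}$$
Each of the four terms tends to zero in mean:

- the first by (11) and (16);
- the second because $w\eta$ has mass one, so that the term is at most $\int\sup_z|\varphi(z+\zeta)-\varphi(z)|\,J(\zeta)\,d\zeta$;
- the third by (10) and (5), with $\Phi(u)=(\varphi\pi_{j,u})^\theta\in L^1(\mathbb R^p)$;
- the fourth because $(\varphi\pi)^\theta\in L^1(\mathbb R^p)$.

Taking $\varphi=1$ gives $\mathbb Eb\to0$ for this projection, hence also for the third projection. Lemma 2 with $r=0$ and (8) then give $\mathbb E|T-1|\to0$. If moreover $n_jh_\theta^p\to\infty$ in probability, Lemma 2 gives $\mathbb E\|\pi_j^N-\pi_j\|_\varphi\to0$.

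*Prediction.* Suppose that $j<k$, that (16) holds, and that $n_jh_\theta^p\to\infty$ in probability. Let $\lambda$ be the law of $Z_j$. It has a pdf, because $\rho=\mathbb E\pi_1^\theta$ and the transitions have pdf's.

Fix $\varepsilon>0$. By density in $L^1(\lambda;L^1(\mathbb R^d))$, there are finitely many $f_l\in L^1(\mathbb R^d)$ and continuous compactly supported $\varphi_l$, with $|\varphi_l|\le1$, such that the bounded function
$$\psi(z)\stackrel{\rm def}{=}\Big\|m_{j+1}(\cdot|z)-\sum_l\varphi_l(z)f_l\Big\|$$
satisfies $\lambda(\psi)\le\varepsilon$. Replacing $m_{j+1}$ by this finite sum gives
$$\|\eta_{j+1}^N-\eta_{j+1}\|\le\pi_j^N(\psi)+\pi_j(\psi)+\sum_l\|f_l\|\,\|\pi_j^N-\pi_j\|_{\varphi_l}.$$
The last sum tends to zero in mean, and $\mathbb E\pi_j(\psi)=\lambda(\psi)$. Let $\tilde\psi(z)=\int\psi(z+\zeta)J(\zeta)\,d\zeta$. By (10), (11) and (16),
$$\mathbb E\pi_j^N(\psi)\le\mathbb E\,\eta^N(w\tilde\psi)+o(1)\le[K]\,\mathbb E\,\eta^N(\tilde\psi)+o(1)=[K]\,(J*\lambda)(\psi)+o(1).$$
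Since $\|J*\lambda-\lambda\|\to0$, we get $\limsup\mathbb E\|\eta_{j+1}^N-\eta_{j+1}\|\le(1+[K])\varepsilon$. Thus (16) holds at time $j+1$. This proves the sufficiency and the two additional assertions.

*Necessity.* Let $j$ be the first index at which the bandwidth condition fails. The induction still gives (16) at time $j$, hence $\mathbb E|T_j-1|\to0$. By Lemma 3, the error at time $j$ does not tend to zero. ∎

*Proof of Corollary 1:* Let $P_R$ be the projection of $\mathbb R^p$ onto $B(0,R)$. By Theorem 1 or 2 and Chebyshev's inequality, the average of $P_R$ over the $N$ draws converges in probability to $\pi_k^\theta(P_R)$. It remains to control the remainder $f(\vartheta)=|\vartheta-P_R\vartheta|=(|\vartheta|-R)^+$.

Let $E_j=\{T_1\ge\frac12,\dots,T_j\ge\frac12\}$. The preceding proofs show that $\mathbb P(E_k)\to1$. Put $u_j=\mathbb E[1_{E_j}(\pi_j^N)^\theta(f)]$, with $u_0=\rho(f)$. On $E_j$ we have $\pi_j^N\le2S_j$. The event $E_{j-1}$ is $\mathcal P$-measurable and $f$ is 1-Lipschitz, so (10) and (11) give
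$$u_j\le2[K]\Big(u_{j-1}+h_\theta\int|\vartheta|K^\theta(\vartheta)\,d\vartheta\Big).$$
Hence $\limsup u_k\le(2[K])^k\rho(f)$. Also $\mathbb E\pi_k^\theta(f)=\rho(f)$, and $\rho(f)\to0$ as $R\to\infty$. Markov's inequality concludes the proof. ∎

## V. ALMOST SURE CONVERGENCE

We now fix the observations. We use one of the following hypotheses.

- **(B1)** Each $\Psi_j(\cdot|z)$ has a pdf, bounded by a constant that does not depend on $z$. The kernel $K$ is arbitrary.
- **(B2)** For each $j$, there are an open set $O_j$ containing $Y_j$ a.s. and a measure $\lambda_j$, finite on compact subsets of $O_j$, such that $\Psi_j(\cdot|z)\le\lambda_j$ on $O_j$ for all $z$. The kernel $K$ is a nonincreasing function of $|y|$.

Hypothesis (B2) covers all models with observations in $\mathbb Z^q$, with the counting measure. It also covers the stochastic volatility model $Y_j\sim\mathcal N(0,e^{X_j})$, with $O_j=\mathbb R\setminus\{0\}$ and $\lambda_j(dy)=dy/|y|$.

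Let $\beta_j\stackrel{\rm def}{=}\|J*(w_j\eta_j)-\pi_j\|$ be the smoothing bias of step $j$. It does not depend on the particles.

*Theorem 3:* Suppose that (2) holds, that $\pi_1,\dots,\pi_k$ have pdf's a.s., and that (B1) or (B2) holds. Take any projection of Table I. For almost every value of $Y_{1:k}$, we have $\beta_j\to0$ for $j\le k$, and there are $C$ and $N_0$ such that
$$\big(\mathbb E^Y\|\pi_k^N-\pi_k\|_\varphi^s\big)^{1/s}\le C\sum_{j=1}^k\Big\{\beta_j+\pi_j(|v|>R)+\sqrt{\frac{R^r}{n_j\omega}}+\sqrt{\frac s{n_j}}\Big\}\tag{17}$$
for all $N\ge N_0$, $s\ge1$, $R\ge1$ and $|\varphi|\le1$. If moreover $Nh^q\omega\to\infty$ and $Nh^q/\log N\to\infty$, then
$$\sum_N\mathbb P^Y\big(\|\pi_k^N-\pi_k\|_\varphi>\varepsilon\big)<\infty\qquad\text{for all }\varepsilon>0 .$$
In particular $\|\pi_k^N-\pi_k\|_\varphi\to0$ a.s., whatever the dependence between the runs for different $N$.

*Proof of Theorem 3:* We first show that, for almost every value of $Y_{1:k}$, there is $A<\infty$ such that for all $j\le k$,
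$$\liminf a_j(Y_j)/h^q>0,\qquad\sup_zw_j(z)\le A\ \text{ for large }N,\qquad\|w_j\eta_j-\pi_j\|\to0.\tag{18}$$
The last limit implies $\beta_j\to0$. Fix $Y_{1:j-1}$, and put $D_y(u)=\|\pi_{j,u}-\pi_{j,y}\|\le2$.

*Under (B1).* The law $\mu$ has a bounded pdf $f$. For $\mu$-almost every $y$, we have $f(y)>0$, and the Lebesgue averages of $|f-f(y)|$ and of $D_y$ over $B(y,t)$ tend to zero with $t$. If $g$ is either of these two functions,
$$\int K(u)\,g(y-hu)\,du\le\sup K\int_{|u|\le R}g(y-hu)\,du+\sup g\int_{|u|>R}K .$$
The left side therefore tends to zero. With $g=|f-f(y)|$ we get $a(y)/h^q\to f(y)$. The bound on the emission pdf then bounds $w(y,\cdot)$. With $g=D_y$, (10) gives the last limit in (18).

*Under (B2).* The first assertion of (18) is (8). Write $K(u)=K_0(|u|)$. Since $K$ is integrable and $K_0$ is monotone, $t^qK_0(t)\to0$ as $t\to\infty$. For $t_0>0$, the function $\big(K(\frac{y-\cdot}h)-K_0(t_0/h)\big)^+$ is a mixture of indicators of balls centered at $y$ with radius at most $t_0$. Hence, for every finite positive measure $\nu$,
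$$\int\frac{K(\frac{y-u}h)}{a(y)}\,\nu(du)\le\sup_{0<t\le t_0}\frac{\nu(B(y,t))}{\mu(B(y,t))}+\nu(1)\,\frac{K_0(t_0/h)}{a(y)}.$$
For $\mu$-almost every $y$, the last ratio tends to zero.

Take first $\nu=\Psi(\cdot|z)$. Apply the differentiation theorem to the restrictions of $\lambda_j$ to countably many compact sets whose interiors cover $O_j$. For small $t_0$, it bounds the supremum uniformly in $z$. Take next $\nu=D_y\,\mu$. The supremum now tends to zero with $t_0$. This proves (18).

*The recursion.* Define $\Delta_s$ as $\Delta$, with the mean replaced by the $L^s(\mathbb P^Y)$-norm. By Minkowski's inequality, (12) holds for $\Delta_s$. Put $\delta_j=\Delta_s(\pi_j^N-\pi_j)$. For large $N$, (18) gives
$$\Delta_s(\bar S-\pi)\le A\,\delta_{j-1}+\beta_j,\qquad\bar S(1)\le A,\qquad b\le1+A.\tag{19}$$

We need the deviations of $F=\|S-\bar S\|_\varphi$. We work conditionally on $\mathcal G$ and follow [20]. Let $\bar\kappa=\sup K/n$, so that $\kappa_i\le\bar\kappa$. Let $F_i$ be $F$ computed without the $i$th term of $S$. Then $|F-F_i|\le\kappa_i$, and $F_i$ does not depend on the $i$th particle.

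Let $\mathbb E_i$ denote conditioning on the first $i$ particles. The martingale differences of $F$ are
$$d_i=\mathbb E_i(F-F_i)-\mathbb E_{i-1}(F-F_i).$$
Thus $|d_i|\le2\bar\kappa$ and $\mathbb E_{i-1}d_i^2\le\mathbb E_0\kappa_i^2\le\bar\kappa A/N$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_0\,e^{t(F-\mathbb E_0F)}\le e^{t^2\bar\kappa A}\qquad\text{for }0\le t\le1/(2\bar\kappa).$$
Suppose that $s\bar\kappa\le\frac14$. Take $t=\sqrt{s/\bar\kappa}$ and use $(x^+)^s\le(s/t)^se^{tx}$. The $L^s$-norm of $(F-\mathbb E_0F)^+$ is then at most $e^A\sqrt{s\bar\kappa}$. Together with (13), (14) and (19), this gives
$$\delta_j\le C'\Big\{\delta_{j-1}+\beta_j+\pi_j(|v|>R)+\sqrt{\frac{R^r}{n_j\omega}}+\sqrt{\frac s{n_j}}\Big\}.$$
If $s\bar\kappa>\frac14$, the same inequality holds with a larger $C'$, because $\delta_j\le2$. Iterating from $\delta_0=0$ gives (17).

Finally, take $s=\log N$. Under the two bandwidth conditions, (17) and (18) give $\delta_k\to0$, on letting $N$ and then $R$ tend to infinity. By Markov's inequality, the $N$th term of the series is at most $(\delta_k/\varepsilon)^{\log N}$. This is less than $N^{-2}$ for large $N$. The Borel–Cantelli lemma gives the almost sure convergence. ∎

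*Corollary 2:* Suppose that $h_Y=h_X=h_\theta=h$ satisfies (2), that $\pi_1,\dots,\pi_k$ have pdf's a.s., and that (B1) holds. Then
$$Nh^{q+d+p}\to\infty\ \Longrightarrow\ \|\pi_k^N-\pi_k\|\to0\ \text{ a.s.},$$
$$Nh^{q+p}\to\infty\ \Longrightarrow\ \|(\pi_k^N-\pi_k)^\theta\|\to0\ \text{ a.s.}$$
If $K$ is regular, each condition is also necessary, even for convergence in probability.

*Proof:* For $r\ge1$ we have $Nh^q=(Nh^{q+r})^{q/(q+r)}N^{r/(q+r)}$. Hence $Nh^{q+r}\to\infty$ implies $Nh^q/\log N\to\infty$, and Theorem 3 applies with $\varphi=1$.

Conversely, the errors are bounded, so convergence in probability implies convergence in mean. The proof of Theorem 1 gives $\mathbb E|T_k-1|\to0$. Lemma 3 and (9) then give the necessity. ∎

The first implication contains Theorem 1 of [3], where we read the bound on the emission pdf as uniform in $(x,\vartheta)$. The next section shows that a bound depending on $(x,\vartheta)$ would not be enough.

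## VI. UNBOUNDED EMISSION DENSITIES: A CASE STUDY

The smoothing step can move a small mass into a region of much smaller posterior probability. If the next observation is very likely in that region, the displaced particles take over the filter. We arrange for this to happen for infinitely many $N$.

*Theorem 4:* Let $d=p=q=1$. For any kernels and any bandwidths satisfying (2), there is a model such that:

- all posterior laws have pdf's,
- all predictive pdf's of the observations are continuous and strictly positive,
- every emission law $\Psi_j(\cdot|z)$ is a nondegenerate Gaussian law,

and such that, for every value of $(Y_1,Y_2)$,
$$\limsup_{N\to\infty}\|(\pi_2^N-\pi_2)^\theta\|=2\qquad\mathbb P^Y\text{-a.s.}$$

*Proof of Theorem 4:* Choose $0<\sigma<\tau$ such that $K^\theta$ gives mass at least $\frac12$ to $\{2\sigma<|u|\le\tau-\sigma\}$. By (2), we can choose $N_1<N_2<\cdots$ such that the values $h_\ell$ and $b_\ell$ of $h_Y$ and $h_\theta$ at $N_\ell$ satisfy
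$$N_\ell h_\ell\ge\ell^2,\qquad h_\ell\le1/\ell,\qquad\tau b_\ell\le2^{-\ell}\sigma b_{\ell-1}\quad(\ell\ge2).$$
Let $I_\ell=[-\sigma b_\ell,\sigma b_\ell]$ and $A_\ell=\{\sigma b_\ell<|\vartheta|\le\tau b_\ell\}$. The sets $A_\ell$ are disjoint, since $A_\ell\cup I_\ell\subset I_{\ell-1}$. At $N=N_\ell$, the smoothing step sends any point of $I_\ell$ into $A_\ell$ with probability at least $\frac12$.

*The model.* Take the prior
$$\rho\stackrel{\rm def}{=}\sum_{\ell\ge1}\big(\ell^{-1/2}-(\ell+1)^{-1/2}\big)\,\mathrm{Unif}(I_\ell).$$
Then $\rho(I_\ell)\ge\ell^{-1/2}$. Only the components of index less than $\ell$ charge $A_\ell$. Hence $\rho(A_1)=0$, and $\rho(A_\ell)\le2^{-\ell}$ for $\ell\ge2$.

Since $\sum1/\ell=\infty$, there is a sequence $t_\ell$ such that every real $y$ satisfies $|y-t_\ell|\le1/\ell$ for infinitely many $\ell$. Let $\gamma$ be the standard Gaussian pdf, and $\gamma_\ell(y)=\ell\,\gamma(\ell(y-t_\ell))$. Given $\theta$, the observation $Y_2$ has pdf $\gamma_\ell$ if $\theta\in A_\ell$, and pdf $\gamma$ if $\theta$ lies in no $A_\ell$. The states and the other observations are standard Gaussian variables, independent of each other and of $(\theta,Y_2)$.

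The predictive pdf of $Y_2$ is
$$\Big(1-\sum_\ell\rho(A_\ell)\Big)\gamma+\sum_\ell\rho(A_\ell)\,\gamma_\ell .$$
It is positive, and it is continuous because the series converges uniformly. The Bayes formula gives a posterior pdf for every value of the observations.

*First step.* Fix $(Y_1,Y_2)$. Take $N=N_\ell$, with $\ell\to\infty$ along the indices for which $|Y_2-t_\ell|\le1/\ell$. A sum of independent variables with values in $[0,\sup K]$ has variance at most $\sup K$ times its mean. If this mean tends to infinity, the sum thus exceeds half of it with probability tending to one.

At time 1, the denominator of (6) has mean equivalent to $N_\ell h_\ell\,\gamma(Y_1)$. So the normalized weights are all $O(\ell^{-2})$ with probability tending to one. They are independent of the parameter particles, which are i.i.d. with law $\rho$. By Chebyshev's inequality, the total normalized weight in $I_\ell$ is at least $\frac12\ell^{-1/2}$ with probability tending to one. On this event,
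$$(\pi_1^N)^\theta(A_\ell)\ge\tfrac14\,\ell^{-1/2}.$$

*Second step.* Since $\ell h_\ell\le1$ and $\ell|Y_2-t_\ell|\le1$,
$$\int K\Big(\frac{Y_2-u}{h_\ell}\Big)\gamma_\ell(u)\,du\ge c\,\ell h_\ell,\qquad c\stackrel{\rm def}{=}\int K(u)\,\gamma(1+|u|)\,du>0.$$
The denominator of (6) at time 2 therefore exceeds $cN_\ell h_\ell\sqrt\ell/8$ with probability tending to one.

Fix $l$. Outside $I_l$, the emission pdf's are bounded by $l$. The particles outside $I_l$ thus contribute at most $N_\ell h_\ell\,l$ to the denominator in mean, and their normalized weight tends to zero in probability. Since $b_\ell\to0$, it follows that $(\pi_2^N)^\theta(2I_l)\to1$ in probability.

On the other hand, $\pi_2^\theta(2I_l)\to0$ as $l\to\infty$. The error therefore tends to 2 in probability along our subsequence, and almost surely along a further subsequence. ∎

If $K$ is regular and $Nh_Yh_Xh_\theta\to\infty$, the filter converges in mean for this same model, by Theorem 1. The average over the observations therefore cannot be removed from that theorem.

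## VII. CONCLUSION

Under (2) and with a regular observation kernel, the convergence in mean of the CPF over a fixed horizon is decided by two conditions. The posterior pdf's must exist, and the effective number of particles per smoothing cell must tend to infinity. For the parameter, the state dimension does not enter the criterion, as soon as the joint posterior laws or the state transitions have pdf's. Almost sure convergence holds for the emission laws and bandwidths of Theorem 3, and it can fail for unbounded emission pdf's. Bandwidths computed from the particles, and bounds uniform in time, are not covered by these results.
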